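# The Limits of Linear Programming and Max-norm Projection in Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the linear programming methods that solve large Markov decision processes (MDPs) extend to discounted two-player zero-sum games. We assume that the value function is exactly a linear combination of $k$ known basis functions. In an MDP, one linear program then finds it. For games, we study all planners that access the model by solving convex programs with arbitrarily many constraints, each depending on a limited number of states. We prove a sharp threshold in the discount factor $\gamma$. For $\gamma<1/2$, value iteration with max-norm projection converges geometrically. For every fixed $\gamma>1/2$, the number of programs times their dimension must be $2^{\Omega(k)}$. This holds for deterministic turn-based games with exponentially many actions, even if the number of states per constraint is a small constant times $k$. With $O(k\log k)$ states per constraint, polynomially many programs suffice at fixed discount, accuracy and weight bound. A second family, with a factored basis and few actions, gives a lower bound exponential in the horizon. Finally, for explicitly given factored games with simultaneous moves, approximating the value is $\mathrm{P}^{\mathrm{NP}}$-hard, even when the induced width is zero and the value function is a sum of single-variable terms.

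## 1. Introduction

Planning problems described by many state variables have far too many states to enumerate. A standard response is to represent the value function as a linear combination of a few basis functions. The task then divides into finding a good basis and computing the weights.

For MDPs, the second task is well understood. If the optimal value function lies in the span of the basis, *approximate linear programming* recovers it (Schweitzer & Seidmann, 1985; de Farias & Van Roy, 2003). The linear program (LP) has constraints for every state, but Guestrin, Koller, Parr, and Venkataraman (2003) showed that in a factored MDP it can be solved at a cost exponential only in the induced width. They used the same decomposition to compute *max-norm projections*, so that approximate dynamic programming could work in the norm in which the Bellman operator contracts. Their paper closes by proposing competitive systems as a next step.

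There is reason to expect this step to succeed. The Bellman operator of a zero-sum game is also a monotone max-norm contraction (Shapley, 1953), and the usual error bounds carry over (Lagoudakis & Parr, 2002). One could iterate max-norm projections, solve an LP for each player's best response in turn, or search for states with large Bellman error. Does some combination of these operations find the value of a game when the basis is perfect?

We show that no efficient combination does, except when the discount factor is so small that the simplest method already works. To cover all such combinations, we let the planner solve any convex program whose constraints each depend on a limited number of states. We charge only for the number and dimension of the programs. The number of constraints and all other computation are free, as if the decomposition of Guestrin et al. always applied. In this model an MDP costs one program.

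Our main result locates the threshold for games at $\gamma=1/2$. Below it, value iteration with max-norm projection converges. Above it, every planner needs exponential resources in the number of basis functions, merely to estimate the value of one state to constant accuracy (Theorem 4.3). Thus the elementary contraction argument for max-norm projection covers every discount factor that any such method can handle efficiently, except possibly $1/2$ itself.

Those games have exponentially many actions. Our second construction has a product state space, a basis of induced width one, and a number of actions linear in the horizon. It gives a lower bound exponential in the horizon, even if constraints may search the game tree to a depth that is a small constant fraction of the horizon (Theorem 5.3). Both bounds are unconditional.

Our third result leaves the oracle model. For explicit factored games with simultaneous moves, approximating the value is $\mathrm P^{\mathrm{NP}}$-hard, and hence NP-hard, with four-valued variables, induced width zero and an exact single-variable basis (Theorem 6.2). The corresponding MDPs are solvable in polynomial time. We also give a planner that nearly matches the restrictions in these results, using either $O(k\log k)$ states per constraint or randomization and an NP oracle (Theorem 7.1).

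Sections 2 and 3 define the games and the planners. Sections 4 to 6 present the lower bounds, and Section 7 the upper bound. Related work is discussed in Section 8.

## 2. Factored Markov Games

### 2.1 Zero-sum Markov Games

A *Markov game* has finitely many states and two players, Max and Min. At state $x$ they choose actions $a$ and $b$ from finite sets. Min pays Max $R(x,a,b)$, and the next state is drawn from $P(\cdot\mid x,a,b)$. We call the action sets, rewards and transition probabilities at $x$ the *model at $x$*. Payments are discounted by $\gamma<1$, and the *horizon* is $1/(1-\gamma)$.

**Definition 2.1** *The* Bellman operator *is*

$$\mathcal T V(x)=\operatorname{val}\Big[R(x,a,b)+\gamma\sum_{x'}P(x'\mid x,a,b)V(x')\Big]_{a,b},$$

*where* val *is the minimax value of a matrix game.* □

This operator is monotone and is a $\gamma$-contraction in max-norm. Its unique fixed point is the value function $V^*$ (Shapley, 1953). A game is *turn-based* if at each state only one player has a choice. It is an MDP if Min never has one.

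### 2.2 Linear and Factored Value Functions

Given basis functions $h_1,\dots,h_k$, write $Hw=\sum_i w_ih_i$.

**Definition 2.2** *A game is* realizable *if $V^*=Hw^*$ at every state, for some weights $w^*$.* □

In a *factored game*, a state assigns values to a list of variables. Each joint action has a dynamic Bayesian network for its transitions and a reward that is a sum of small-scope functions. The basis functions also have small scopes. The *cost network* of a joint action links two variables if they occur together in a reward term, a basis function, or the one-step expectation of a basis function. The *induced width* of the game is the largest induced width of these networks.

## 3. Approximate Solution Algorithms

### 3.1 Local Programs

**Definition 3.1** *A* local program *of dimension $d$ and* reach *$\ell\ge1$ consists of a compact convex set $K_0\subset\mathbb R^d$ and finitely many* constraint generators*. Each generator inspects the model at up to $\ell$ adaptively chosen states and returns a closed convex subset of $\mathbb R^d$. The* answer *is the lexicographically least point common to $K_0$ and all returned sets, or a report that there is none.* □

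A linear objective is minimized by making it the first coordinate.

**Definition 3.2** *A $(T,d,\ell)$-planner is a randomized algorithm with unlimited computing power. It knows the state space, the discount, the basis, bounds on rewards and weights, and a start state $x_0$. It learns about the model only through the answers to at most $T$ adaptively chosen local programs, of dimension at most $d$ and reach at most $\ell$.* □

With reach one, a single program can do any of the following:

- compute the max-norm projection of $\mathcal TV$ for a known $V$;
- perform max-norm value determination for policies that are greedy with respect to known weights;
- solve the approximate LP for a best response to such a policy;
- find a state with the largest Bellman error.

Simulation and regression on sampled states are covered by inspecting those states individually. Exact sums over all states are not provided as an operation.

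Our lower bounds concern estimating $V^*(x_0)$. A planner that could play either side nearly optimally could estimate this number by simulating play against itself.

### 3.2 Approximate Linear Programming

In an MDP, the condition $Hw(x)\ge\mathcal THw(x)$ is a set of linear constraints on $w$, depending only on the model at $x$. Any $w$ satisfying it at every state has $Hw\ge V^*$, and in a realizable MDP $w^*$ satisfies it. Minimizing $Hw(x_0)$ therefore returns $V^*(x_0)$. So realizable MDPs have a $(1,k+1,1)$-planner, for every $\gamma$ and any number of actions.

### 3.3 Max-norm Projection

For games, let $V_0=0$ and let $V_{t+1}=Hw$ minimize $\|Hw-\mathcal TV_t\|_\infty$ over the allowed weights. The following bound is the standard triangle-inequality argument.

**Lemma 3.3** *Suppose $\gamma<1/2$ and $\|Hw^*-V^*\|_\infty\le\varepsilon$ for some allowed $w^*$. Then*

$$\|V_t-V^*\|_\infty\le(2\gamma)^t\|V^*\|_\infty+\frac{\varepsilon}{1-2\gamma}.$$

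**Proof:** Put $e_t=\|V_t-V^*\|_\infty$. The function $\mathcal TV_t$ is within $\gamma e_t$ of $V^*$, and so within $\gamma e_t+\varepsilon$ of $Hw^*$. Its projection is at least as close to it. Hence $e_{t+1}\le2\gamma e_t+\varepsilon$. □

We say that a planner has *lookahead $j$* if inspecting $x$ reveals the model at every state reachable from $x$ in fewer than $j$ steps. The default is $j=1$. With lookahead $j$ one can project $\mathcal T^jV_t$, and the lemma holds with $\gamma^j$ in place of $\gamma$.

## 4. A Threshold at $\gamma=1/2$

### 4.1 Finding the Source of a Tournament

A *tournament* specifies, for each pair of its $M$ vertices, which one beats the other. A *source* is a vertex that beats all others.

**Example 4.1** *In* King of the Hill*, Max holds a vertex $y$ and Min holds a different vertex $z$ of a tournament with source $s$. At each step, the player whose vertex loses pays $1/2$ and may replace it by any vertex other than the opponent's. Let $\gamma=1/2$. Holding $s$ is worth $1$. If neither player holds $s$, the loser pays $1/2$, takes $s$, and recovers exactly that amount after discounting. Thus*

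$$V^*(y,z)=\mathbb 1[y=s]-\mathbb 1[z=s].$$

*The value function depends only on the source, whereas the model at a state reveals only one edge.* □

Call a family of games indexed by tournaments *edge-local* if two conditions hold. The games share all the information initially given to the planner. Also, the result of inspecting a state depends on at most one edge, which is determined by that state.

**Lemma 4.2** *Consider an edge-local family, and split the $M$ vertices into two equal halves. Suppose a $(T,d,\ell)$-planner, on every tournament with a source, identifies the half containing the source with probability at least $2/3$. Then*

$$(d+1)\,T\ \ge\ \frac{M}{24\,\ell^2\,2^\ell\ln M}.$$

**Proof:** See Appendix A.1. □

The proof shows that a run of the planner is certified by a formula with short clauses. On a random tournament, that formula usually remains true when a random vertex is made the source.

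### 4.2 A Realizable Game

Example 4.1 uses $M$ basis functions, one for each possible source. We reduce this number to $O(\log M)$ by replacing indicators with nearly orthogonal vectors, and then adjust the rewards so that the representation is exact.

Fix $\gamma\in(1/2,1)$ and put $\delta=(2\gamma-1)/12$. For $y,z\in\{-1,1\}^k$, let $\langle y,z\rangle=\frac1k\sum_i y_iz_i$. The vertices form a set $\mathcal C$ of such vectors with $|\langle y,z\rangle|\le\delta$ whenever $y\ne z$. For $s\in\mathcal C$, define

$$V^s(y,z)=\langle y,s\rangle-\langle z,s\rangle .$$

Every $V^s$ is in the span of the functions $h_i(y,z)=(y_i-z_i)/2$.

The states are the pairs in $\mathcal C\times\mathcal C$ and a start state $x_0$. Pairs $(y,y)$ are absorbing, with reward zero. At the other pairs, the loser moves:

- **If $y$ beats $z$,** Min may resign, with reward $V^y(y,z)$ and next state $(y,y)$. Min may instead name $z'\notin\{y,z\}$, with reward $V^{z'}(y,z)-\gamma V^{z'}(y,z')$ and next state $(y,z')$.
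- **If $z$ beats $y$,** Max may resign, with reward $V^z(y,z)$ and next state $(z,z)$. Max may instead name $y'\notin\{y,z\}$, with reward $V^{y'}(y,z)-\gamma V^{y'}(y',z)$ and next state $(y',z)$.

Fix one half $\mathcal C_1$ of $\mathcal C$ and a vertex $z_0$ in the other half. At $x_0$, Max chooses $y\in\mathcal C_1$ and moves to $(y,z_0)$ with reward zero. We set $h_i(x_0)=0$ and add the indicator of $x_0$ to the basis.

**Theorem 4.3** *There is an absolute constant $c>0$ such that the following holds for every $\gamma\in(1/2,1)$, whenever $\kappa=(2\gamma-1)^2k$ is sufficiently large. There is a family of realizable, deterministic, turn-based games with $k+1$ basis functions and $2^{O(\kappa)}$ states and actions. Their basis functions are bounded by $1$, and their rewards and weights by $2$. Any $(T,d,\ell)$-planner with $\ell\le c\kappa$ that estimates $V^*(x_0)$ to within $1/6$, with probability at least $2/3$ on every game in the family, has*

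$$(d+1)\,T\ge2^{c\kappa}.$$

**Proof:** See Appendix A.2. □

This theorem also bears on MDPs. A correctness argument that uses only monotonicity and contraction applies equally to games. For $\gamma>1/2$, no such argument can give an efficient planner of small reach the guarantee of approximate linear programming.

## 5. Factored Value Functions with Few Actions

We now build games in which a move changes at most one variable besides a control variable. The difficulty is to keep the value function in the span of the basis at every assignment to the variables.

### 5.1 Claims and Cells

Fix a hidden string $s\in\{0,1\}^n$. A *claim* is a pair $c=(i,b)$, which is true if $s_i=b$. Write $[c]\in\{0,1\}$ for its truth value and $\neg c$ for $(i,1-b)$.

A *row* with tag set $I\subseteq\{1,\dots,n\}$ consists of $n$ variables, called *cells*. Cell $j$ holds a bit $v$ and a claim $(i,b)$ with $i\in I$. It *asserts* the two claims $(j,v)$ and $(i,b)$, and it is *true* if both are true. The row *spells* the string formed by its bits $v$.

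Each player owns rows whose tag sets partition $\{1,\dots,n\}$. Together these rows form the *board*. For $c=(i,b)$, a player's *row for $c$* is the one whose tag set contains $i$. A *$c$-write* replaces the contents of one cell in that row by $(v,c)$, with the cell and the bit chosen by the player.

The *score* $g_u$ of cell $u$ is $1$ if $u$ is a true cell of Max or a false cell of Min. Otherwise it is $0$.

**Definition 5.1** *A* referee *for $s$ is a collection of Boolean functions $D_c(y,z)$. For true $c$, it satisfies $D_c(s,z)=1$ for all $z$. For false $c$, it satisfies $D_c(y,s)=0$ for all $y$.* □

Given a board, we evaluate $D_c$ on the strings $y$ and $z$ spelled by Max's and Min's rows for $c$. Let $I_c^+$ indicate that Max has a $c$-write that raises a score. Let $I_c^-$ indicate that Min has a $\neg c$-write that lowers a score.

**Lemma 5.2** *On every board, $[c]=I_c^+$ if $D_c=0$, and $[c]=1-I_c^-$ if $D_c=1$. Moreover,*

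$$[c]=\max\{I_c^+,\ \min\{D_c,\ 1-I_c^-\}\}.\tag{1}$$

**Proof:** Writing a false claim never makes a cell true, so $I_c^+\le[c]\le1-I_c^-$. Suppose $D_c=0$ and $c$ is true. Then $y\ne s$, so some cell $j$ has $y_j\ne s_j$ and is false. Writing $(s_j,c)$ makes it true, and thus $I_c^+=1$. Symmetrically, if $D_c=1$ and $c$ is false, then $z\ne s$ and $I_c^-=1$. All three assertions follow. □

The right to make one write is therefore worth exactly the truth value of a claim, provided the referee decides who writes.

### 5.2 A Turn-based Game

Give each player one row, with tag set $\{1,\dots,n\}$. Number the $N=2n$ cells, and let

$$\gamma=2^{-1/(2N)},\qquad\lambda_t=\gamma^{2-2t},\qquad\mu_t=\gamma^{1-2t}.$$

For $1\le t\le N+1$, let $m_t(u)$ be $1$ if $u<t$ and $2$ otherwise, and put $G_t=\sum_u m_t(u)g_u$.

A state consists of a board and a control variable. The control is either $(t,\emptyset)$ or $(t,c)$, where $1\le t\le N$ and $c$ is a claim.

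- **At $(t,\emptyset)$,** the opponent of the owner of cell $t$ selects a claim $c$ asserted by that cell. The control becomes $(t,c)$ if the cell is Max's, and $(t,\neg c)$ if it is Min's. The reward is zero.
- **At $(t,c)$ with $D_c=0$,** Max either passes, with reward $0$, or makes a $c$-write at a cell $u$, with reward $\mu_t(1-m_{t+1}(u))$.
- **At $(t,c)$ with $D_c=1$,** Min either passes, with reward $\mu_t$, or makes a $\neg c$-write at a cell $u$, with reward $\mu_tm_{t+1}(u)$.

In the last two cases the control becomes $(t+1,\emptyset)$, returning to $(1,\emptyset)$ after $t=N$. We will show that the value function is

$$V^*=\lambda_tG_t\ \text{ at }(t,\emptyset),\qquad V^*=\mu_t\,(G_{t+1}+[c])\ \text{ at }(t,c).\tag{2}$$

Over one cycle, each cell's score is counted once more, which exactly offsets a discount of $1/2$.

**Theorem 5.3** *For every $n\ge80$ divisible by $20$, there is a family of realizable, deterministic, turn-based games on a product of $2n+1$ variables with:*

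1. *at most $2n+1$ actions per state, rewards bounded by $4$, and horizon at most $6n$;*
2. *$8n^2+2n$ basis functions, each depending on the control and at most one cell, and weights in $\{0,1\}$.*

*Any $(T,d,\ell)$-planner with lookahead at most $n/20$ that estimates $V^*(x_0)$ with error less than $n$, with probability at least $2/3$ on every game in the family, has*

$$(d+1)\,T\ge\frac{2^{n/2-\ell}}{9n\ell^2}.$$

**Proof:** See Appendix A.3. □

The permitted error is a constant fraction of the horizon. The bound on lookahead is tight up to a constant factor, since $\gamma^{8n}=1/4$ and Lemma 3.3 then applies. The referee in these games encodes an arbitrary tournament, so the models need not have short descriptions. We turn to short descriptions next.

## 6. Hardness at Induced Width Zero

### 6.1 Representing Formulas by Matrix Games

Simultaneous moves allow a whole formula to be evaluated in one step. We use side bets that force a player to choose uniformly, a device familiar from reductions between games (Daskalakis, Goldberg, & Papadimitriou, 2009).

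**Lemma 6.1** *Let $A_1,\dots,A_L$ be matrix games of the same shape, with values $v_i\in[-2,2]$. Form a matrix with rows $(i,\alpha,i')$ and columns $(j,\beta,j')$, where $i,i',j,j'\in\{1,\dots,L\}$, and with entries*

$$\mathbb 1[i=j]\,A_i(\alpha,\beta)+4Le_1\Big(\mathbb 1[i'=j]-\frac1L\Big)-4Le_2\Big(\mathbb 1[j'=i]-\frac1L\Big).$$

*For $(e_1,e_2)=(1,0)$, $(0,1)$ and $(1,1)$, its value is $1/L$ times the maximum, the minimum and the average of the $v_i$, respectively.*

**Proof:** See Appendix A.4. □

### 6.2 The Reduction

Give each player $n$ rows with singleton tag sets, so that every cell has four possible values. Let $G=\sum_ug_u$. Equation (1) expresses the truth of a claim through the changes in $G$ caused by writes. Lemma 6.1 converts these expressions into a stage game worth a fixed fraction of $G$, and we choose the discount to cancel that fraction.

**Theorem 6.2** *Estimating $V^*(x_0)$ with error less than $1$ is $\mathrm P^{\mathrm{NP}}$-hard for explicitly given factored games with simultaneous moves, even under all of these restrictions:*

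1. *Every variable takes four values.*
2. *The numbers of actions, the magnitudes of the rewards and the horizon are polynomially bounded.*
3. *Each joint action resets at most one variable to a constant and leaves the others unchanged. Its reward depends on at most one variable.*
4. *$V^*$ is exactly a combination of single-variable indicators, with weights in $\{0,1\}$.*

**Proof:** See Appendix A.5. □

With this basis, no cost network has an edge. An MDP satisfying the same restrictions is solved exactly, in polynomial time, by the factored LP of Guestrin et al. (2003).

## 7. Planning with Large Reach

The lower bounds arise from comparisons between candidate solutions. Such comparisons also yield a planner for every game whose value is close to the span of the basis.

Assume that $|h_i|\le1$, that $0<\varepsilon\le W$, and that $\|Hw^*-V^*\|_\infty\le\varepsilon$ for some $w^*\in[-W,W]^k$. Let $\Lambda$ be the points of this box whose coordinates are multiples of $\varepsilon/k$. Say that $w$ *fails at $x$* if $|Hw(x)-\mathcal THw(x)|>4\varepsilon$. For each pair $w,w'$, fix a state $x(w,w')$ maximizing $|Hw-Hw'|$. This state depends only on the basis.

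> **Compare**$(\theta)$
>
> **Let** $U=\{w\in\Lambda:Hw(x_0)>\theta+4\varepsilon/(1-\gamma)\}$.
>
> **Let** $U'=\{w\in\Lambda:Hw(x_0)<\theta-4\varepsilon/(1-\gamma)\}$.
>
> **While** both sets are nonempty:
> - **Draw** $u\in U$ and $u'\in U'$ independently and uniformly.
> - **Remove** from $U$ every $w$ that fails at $x(w,u')$.
> - **Remove** from $U'$ every $w'$ that fails at $x(u,w')$.
>
> **Return** "low" if $U$ is empty, and "high" otherwise.

Figure 1: Comparing the value of the start state with a threshold.

**Theorem 7.1** *Under these assumptions, let $r=k\log_2(4kW/\varepsilon)$. There is an $(O(r^2),1,O(r))$-planner that estimates $V^*(x_0)$ to within $7\varepsilon/(1-\gamma)$ with probability at least $2/3$.*

*Suppose also that the game is factored, with listed actions, bounded scopes and rational data, and that the basis is given with an elimination order of bounded width. Then the estimate can be computed in randomized polynomial time with an NP oracle.*

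**Proof:** See Appendix A.6. □

For the games of Theorem 4.3 at fixed $\gamma$, the reach needed for efficient planning is therefore between $\Omega(k)$ and $O(k\log k)$. The problem in Theorem 6.2 is equivalent to satisfiability under randomized Turing reductions.

## 8. Related Work

### 8.1 Approximate Solutions of Games

Lagoudakis and Parr (2002) extended value function approximation to zero-sum games, and Pérolat, Scherrer, Piot, and Pietquin (2015) analyzed error propagation. Such bounds depend on residuals or on the errors made at intermediate iterations. Realizability of $V^*$ does not make those errors small. Winnicki and Srikant (2023) use lookahead to obtain guarantees for policy iteration in games with linear approximation. Theorem 5.3 shows that, under realizability alone and with small reach, lookahead proportional to the horizon is necessary.

### 8.2 Lower Bounds under Realizability

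The closest lower bounds concern MDPs accessed through a simulator. Weisz, Amortila, and Szepesvári (2021) proved an exponential bound with exponentially many actions. Weisz, Szepesvári, and György (2022) proved a bound of $2^{\Omega(\min\{k^{1/4},\tau^{1/2}\})}$ with polynomially many actions and horizon $\tau$. Kane et al. (2022, 2023) proved computational hardness using simulated rewards that depend on a hidden satisfying assignment.

In an MDP with realizable $V^*$, one local program overcomes these obstacles. Our oracle bounds hold with that operation available, and the models in Theorem 6.2 are completely specified. To our knowledge, these are the first separations between MDPs and zero-sum games under value realizability. Patrascu et al. (2002) showed that minimizing Bellman error in factored MDPs is hard, but without assuming an exact basis.

### 8.3 Techniques

Nearly orthogonal features were used in lower bounds by Du, Kakade, Wang, and Yang (2020) and by Weisz et al. (2021). Lemma 4.2 combines small supporting sets of convex constraints (Calafiore & Campi, 2005) with the random-order argument of Paturi, Pudlák, and Zane (1999). Refereeing two competing certificates is the idea of symmetric alternation (Canetti, 1996; Russell & Sundaram, 1998). Figure 1 adapts the sampling idea in Cai's (2007) algorithm for that class.

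## 9. Conclusions

An exact basis and an efficient LP solver suffice to solve an MDP. They do not suffice for zero-sum games. Among planners of small reach, max-norm value iteration handles every fixed $\gamma<1/2$, and no efficient planner handles all realizable games at a fixed $\gamma>1/2$. With simultaneous moves, even induced width zero does not prevent computational hardness.

We have not settled the case $\gamma=1/2$, or the complexity of explicit turn-based games with constant domains and width. Our lower bounds also assume only that $V^*$ is representable. They leave room for efficient algorithms under stronger assumptions, such as a basis that represents the values of best responses.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.2

Let $D$ be a uniformly random tournament and $s$ an independent uniform vertex. Let $D^s$ be $D$ with all edges at $s$ reoriented so that $s$ wins. Fix the planner's coins so that it is correct on $D^s$ with probability at least $2/3$. If its behavior is undefined on some tournaments, extend it arbitrarily within the same resource bounds. Each constraint generator is now a decision tree of depth at most $\ell$ over edge orientations.

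**Certifying a run.** Consider one program. Some $d+1$ or fewer of its generators, together with $K_0$, already give the same answer. For an infeasible program this is Helly's theorem: a finite family of convex sets in $\mathbb R^d$ with empty intersection has such a subfamily of size at most $d+1$. If the answer is a point $p$, apply the theorem after adding the convex set of points lexicographically smaller than $p$.

The *record* of the call is the list of oriented edges read by these generators. After padding, it is a sequence of $(d+1)\ell$ ordered pairs of vertices. The record determines the answer: keep all generators that can be evaluated from the record, and solve that subprogram.

Write a unit clause for each edge in the record. If the answer is a point $p$, also write a clause forbidding each decision-tree path that returns a set excluding $p$. Every clause has at most $\ell$ literals, and the tournament on which the call was made satisfies them all. Any other tournament satisfying them gives the same answer, because it retains the supporting constraints and does not exclude $p$.

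Conjoin the clauses from all calls. By induction on the calls, the sequence of records determines the run and the formula. We obtain a family $\mathcal F$ of formulas with

$$\ln|\mathcal F|\le2(d+1)\ell T\ln M.$$

Each tournament $D$ satisfies some $\Psi_D\in\mathcal F$, and every tournament satisfying $\Psi_D$ gives the same output as $D$.

**Counting critical vertices.** Fix $\Psi\in\mathcal F$. For $D\models\Psi$, call $s$ *critical* if $D^s\not\models\Psi$. Let $C_\Psi(D)$ count the critical vertices. We claim that

$$\mathbb E_D\left[\mathbb 1[D\models\Psi]\exp\left(\frac{C_\Psi(D)}{2\ell2^\ell}\right)\right]\le1.\tag{3}$$

Fix an order of the vertices. Reveal $D$ one vertex at a time, exposing the edges from the new vertex to earlier ones. Call a step *risky* if, given the earlier steps, it falsifies a clause with probability at least $2^{-\ell}$. Let $Z_t$ count the risky steps among the first $t$. Then

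$$\mathbb 1[\text{no clause is falsified by step }t]\,(1-2^{-\ell})^{-Z_t}$$

is a supermartingale starting at $1$. Since $(1-2^{-\ell})^{-1}\ge\exp(2^{-\ell})$, we have

$$\mathbb E_D\big[\mathbb 1[D\models\Psi]\exp(2^{-\ell}Z_M)\big]\le1.\tag{4}$$

Now fix $D\models\Psi$ and a critical $s$, and choose a clause that is false in $D^s$. This clause mentions $s$ and at most $2\ell$ vertices in all. In a uniformly random order, $s$ comes last among them with probability at least $1/(2\ell)$.

In that event, all literals of the clause not involving $s$ are revealed, and are false, before the step of $s$. That step makes the remaining literals false with probability at least $2^{-\ell}$, so it is risky. The mean of $Z_M$ over orders is therefore at least $C_\Psi(D)/(2\ell)$. Averaging (4) over orders and applying Jensen's inequality proves (3).

**Conclusion.** Sum (3) over $\mathcal F$ and apply Jensen's inequality again:

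$$\mathbb E_D\,C_{\Psi_D}(D)\le2\ell2^\ell\ln|\mathcal F|\le4\ell^22^\ell(d+1)T\ln M.$$

Unless $s$ is critical, the planner has the same output on $D^s$ as on $D$. Its output on $D$ is independent of $s$, and so is correct with probability at most $1/2$. Hence $s$ is critical with probability at least $1/6$. This gives $\mathbb E_D\,C_{\Psi_D}(D)\ge M/6$, and the bound follows. □

### A.2 Proof of Theorem 4.3

Let $M$ be the largest even integer not exceeding $e^{\delta^2k/4}$. By Hoeffding's inequality, two random sign vectors have $|\langle y,z\rangle|>\delta$ with probability at most $2e^{-\delta^2k/2}$. A union bound gives a suitable set $\mathcal C$ of size $M$. All rewards have magnitude at most $1+3\delta<2$, and the family is edge-local.

Suppose the tournament has source $s$. We verify that $V^s$ satisfies the Bellman equation on pairs. This is immediate on the diagonal. Consider a pair where $y$ beats $z$, so that $s\ne z$ and Min moves. Let $Q$ denote an action's reward plus $\gamma$ times $V^s$ at the next state.

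Resigning gives $Q=V^y(y,z)$, which equals $V^s(y,z)$ if $s=y$. If $s\ne y$, then $Q\ge1-\delta\ge2\delta\ge V^s(y,z)$.

Naming $z'$ gives

$$Q=V^{z'}(y,z)+\gamma\big(V^s(y,z')-V^{z'}(y,z')\big).$$

Here $V^{z'}(y,z)\ge-2\delta$ and $-V^{z'}(y,z')\ge1-\delta$. There are three cases.

- If $s=z'$, then $Q=V^s(y,z)$.
- If $s=y$, then $V^s(y,z')\ge1-\delta$. Since $2\gamma=1+12\delta$, we get $Q\ge2\gamma-4\delta\ge1+\delta\ge V^s(y,z)$.
- Otherwise $V^s(y,z')\ge-2\delta$. Since $\delta<1/12$, we get $Q\ge\gamma(1-3\delta)-2\delta\ge3/8-2\delta\ge2\delta\ge V^s(y,z)$.

Every action thus has $Q\ge V^s(y,z)$. Equality is attained by resigning if $s=y$, and by naming $s$ otherwise. The pairs where Max moves are symmetric, because swapping coordinates negates both $V^s$ and the rewards. Hence $V^*=V^s$ on pairs.

At the start state,

$$V^*(x_0)=\gamma\Big(\max_{y\in\mathcal C_1}\langle y,s\rangle-\langle z_0,s\rangle\Big).$$

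The game is realizable with weights $2s_i/k$ and $V^*(x_0)$, all bounded by $2$. The start value is at least $\gamma(1-\delta)$ if $s\in\mathcal C_1$, and at most $2\gamma\delta$ otherwise. The gap is at least $3/8$, so an estimate within $1/6$ identifies the half containing $s$.

Apply Lemma 4.2. For large $\kappa$ we have $\kappa/500\le\log_2M\le\kappa$, so $c=1/2000$ suffices. □

### A.3 Proof of Theorem 5.3

**The value function.** Fix any referee for $s$, and let $V$ be the right side of (2). We use the identities

$$G_t=G_{t+1}+g_t,\qquad\gamma\mu_t=\lambda_t,\qquad\gamma\lambda_{t+1}=\mu_t,\qquad\lambda_1G_1=\lambda_{N+1}G_{N+1}.$$

At $(t,\emptyset)$, let cell $t$ assert $c_1$ and $c_2$. If the cell is Max's, then $g_t=\min\{[c_1],[c_2]\}$ and Min chooses. If it is Min's, then $g_t=\max\{[\neg c_1],[\neg c_2]\}$ and Max chooses. In either case, $\mathcal TV=\lambda_t(G_{t+1}+g_t)=V$.

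At $(t,c)$, the discounted value of the next state is $\mu_tG_{t+1}$, evaluated on the new board. The last identity above covers $t=N$. Consider a write at $u$ that changes $g_u$ by $\Delta\in\{-1,0,1\}$, and put $m=m_{t+1}(u)$.

If Max moves, the write is worth $\mu_t(G_{t+1}+m\Delta+1-m)$. This equals $\mu_t(G_{t+1}+1)$ when $\Delta=1$, and is otherwise no better than passing. Thus $\mathcal TV=\mu_t(G_{t+1}+I_c^+)$.

If Min moves, the write is worth $\mu_t(G_{t+1}+m\Delta+m)$. This equals $\mu_tG_{t+1}$ when $\Delta=-1$, and is otherwise no better for Min than passing. Thus $\mathcal TV=\mu_t(G_{t+1}+1-I_c^-)$.

Lemma 5.2 gives $\mathcal TV=V$ in both cases, which proves (2).

**The parameters.** For each cell $u$ and each of its $4n$ possible contents, take the indicator of those contents. Multiply it by $\lambda_tm_t(u)$ at control $(t,\emptyset)$, and by $\mu_tm_{t+1}(u)$ at control $(t,c)$. For each claim $c$, also take the function equal to $\mu_t$ at the controls $(t,c)$ and zero elsewhere. These $8n^2+2n$ functions represent (2) with weights in $\{0,1\}$.

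Rewards are bounded by $4$ because $\mu_t<2$. The horizon is at most $1+4n/\ln2\le6n$. A player has at most $2n$ writes and one pass.

**The tournament.** Choose a code $\mathcal C\subset\{0,1\}^n$ of $M=2^{n/2}$ words with pairwise distances greater than $n/10$. Require that half the words begin with each bit, and that every word has at least $n/2$ zeros. Such a code can be chosen greedily. For each first bit there are at least $2^{n-2}$ eligible words. Each choice excludes at most $2^{0.47n}$ words, and $2^{0.97n}<2^{n-2}$.

Given a tournament on $\mathcal C$, define the winner of $(y,z)$ as follows. If they are distinct codewords, use the tournament. Otherwise choose $z$ if it is a codeword, and $y$ if it is not. Let $D_c(y,z)=1$ exactly when the winner satisfies $c$. If the tournament has source $s$, this is a referee for $s$.

A step changes at most one bit of a spelled string. At most one codeword lies within distance $n/20$ of any string. An inspection with lookahead $n/20$ therefore depends on at most one edge, determined by the inspected state, and the family is edge-local.

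Start at control $(1,\emptyset)$. Fill Max's cells with bit $0$ and claim $(1,1)$, and Min's cells with bit $0$ and claim $(1,0)$. If $s$ has $Z\ge n/2$ zeros, then $V^*(x_0)=2n+2Z$ when $s_1=1$, and $V^*(x_0)=2n-2Z$ when $s_1=0$. An error less than $n$ therefore determines $s_1$. Lemma 4.2 completes the proof, since $24\ln M<9n$. □

### A.4 Proof of Lemma 6.1

Define distributions $p$ and $q$ on $\{1,\dots,L\}$. Let $p$ be uniform if $e_2=1$, and otherwise concentrated on an index with largest $v_i$. Let $q$ be uniform if $e_1=1$, and otherwise concentrated on an index with smallest $v_i$. In all three cases the claimed value is $v=\sum_ip_iq_iv_i$.

Let Max draw $i$ from $p$, play optimally in $A_i$, and independently draw $i'$ from a distribution $\pi$. The term containing $e_2$ has expectation zero. Against any column $(j,\beta,j')$, Max receives at least

$$p_jv_j+4Le_1(\pi_j-1/L).$$

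If $e_1=0$, this is $v_j/L\ge v$. If $e_1=1$, take

$$\pi_j=\frac1L+\frac{v-p_jv_j}{4L}.$$

These numbers are nonnegative because $|v-p_jv_j|\le4$. They sum to one because $\sum_jp_jv_j=Lv$. The guarantee is then exactly $v$.

Symmetrically, Min draws $j$ from $q$ and plays optimally in $A_j$. When $e_2=1$, Min chooses $j'=i$ with probability $1/L+(q_iv_i-v)/(4L)$. This holds every row to at most $v$. □

### A.5 Proof of Theorem 6.2

Determining a specified bit of the lexicographically largest satisfying assignment of a Boolean formula is $\mathrm P^{\mathrm{NP}}$-complete (Krentel, 1988). We may assume that the formula is satisfiable, by also accepting the all-zero assignment. We may put it in conjunctive normal form by adding gate variables at the end of the order. Let $\varphi$ be the resulting formula, $s\in\{0,1\}^n$ its largest satisfying assignment, and $s_p$ the requested bit.

**The referee.** For $c=(i,b)$, let

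$$D_c(y,z)=(y_i=b)\wedge\varphi(y)\wedge\big(\neg\varphi(z)\vee y\ge_{\rm lex}z\big).$$

If $c$ is true, then $D_c(s,z)=1$ by the maximality of $s$. If $D_c(y,s)=1$, then $y=s$, so $c$ is true. Thus $D$ is a referee. The comparison $y\ge_{\rm lex}z$ can be written as

$$\bigwedge_j\Big(y_j\vee\neg z_j\vee\bigvee_{j'<j}(y_{j'}\wedge\neg z_{j'})\Big).$$

Hence $D_c$ is a constant-depth, polynomial-size formula of maxima and minima, each of whose leaves depends on one cell.

**A formula for the score.** Use the board of Section 6.2, with $N=2n^2$ cells. For a write $\sigma$, put $\Delta_\sigma(x)=G(\sigma x)-G(x)$. Then

$$I_c^+=\max\{0,\max_\sigma\Delta_\sigma\},\qquad1-I_c^-=\min\{1,\min_\sigma(1+\Delta_\sigma)\},$$

where $\sigma$ ranges over Max's $c$-writes and Min's $\neg c$-writes, respectively. Substituting into (1) gives a formula for $[c]$.

Let $c_1(\rho)$ and $c_2(\rho)$ be the claims that cell $u$ asserts when it holds $\rho$. For cells of Max and of Min, respectively,

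$$g_u=\max_\rho\min\{\mathbb 1[x_u=\rho],[c_1(\rho)],[c_2(\rho)]\},$$

$$g_u=\min_\rho\max\{\mathbb 1[x_u\ne\rho],[\neg c_1(\rho)],[\neg c_2(\rho)]\}.$$

Averaging over cells gives a constant-depth formula with value $G(x)/N$. Every node has value in $[-1,2]$. Every leaf has the form $f(x)+\Delta_\sigma(x)$, where $f$ is a $\{0,1\}$-valued function of at most one cell and $\sigma$ is a write or the identity. The gates and the pairs $(f,\sigma)$ are computed from $\varphi$ without knowing $s$.

**The game.** Repeat inputs and insert trivial gates so that all leaves have the same constant depth $t$ and every gate has $L$ inputs. Here $L$ is a polynomially bounded multiple of $N$. Treat the leaves as $1\times1$ matrices and apply Lemma 6.1 at each level. Maxima, minima and averages commute with positive scaling, so the result is a matrix of polynomial size with value $G(x)/(NL^t)$. Its entries have the form

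$$\xi_{ab}+f_{ab}(x)+G(\sigma_{ab}x)-G(x),$$

where $\xi_{ab}$ is an integer with $|\xi_{ab}|\le8Lt$. The triple $(\xi_{ab},f_{ab},\sigma_{ab})$ does not depend on $x$ or on knowledge of $s$.

Give joint action $(a,b)$ the reward $\gamma(\xi_{ab}+f_{ab}(x))$ and the next state $\sigma_{ab}x$, where $\gamma=NL^t/(NL^t+1)$. Then

$$\mathcal TG(x)=\gamma\Big(G(x)+\frac{G(x)}{NL^t}\Big)=G(x).$$

Hence $V^*=G$, and all four restrictions hold.

In $x_0$, give the two players identical contents except at position $p$ of the row with tag set $\{p\}$. There, Max's cell asserts $(p,1)$ twice and Min's asserts $(p,0)$ twice. Each pair of identical cells scores exactly $1$, so

$$V^*(x_0)=n^2-1+2s_p.$$

An estimate with error less than $1$ determines $s_p$. □

### A.6 Proof of Theorem 7.1

Round $w^*$ toward zero to obtain $w^\circ\in\Lambda$. Then $\|Hw^\circ-V^*\|_\infty\le2\varepsilon$. By contraction, $w^\circ$ fails at no state, so it is never removed. An answer of "low" therefore implies $V^*(x_0)\le\theta+6\varepsilon/(1-\gamma)$, and "high" implies $V^*(x_0)\ge\theta-6\varepsilon/(1-\gamma)$.

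Take $w\in U$ and $w'\in U'$, and put $E=\|Hw-Hw'\|_\infty$. Then $E>8\varepsilon/(1-\gamma)$. If neither failed at $x(w,w')$, contraction would give $E\le8\varepsilon+\gamma E$, which is impossible. So at least one of them fails there.

In one round, the surviving fraction of $U$ depends only on $u'$, and that of $U'$ only on $u$. The two fractions are independent, and by the preceding paragraph their means sum to at most $1$. The expected value of $|U||U'|$ thus falls by a factor of at least $4$ per round. Since $|\Lambda|\le2^r$, the probability that the loop exceeds $\lceil2r\rceil$ rounds is at most $4^{-r}$. We abort if it does.

Bisect the interval $[-kW,kW]$ until its length is at most $2\varepsilon$, and return its midpoint. This takes at most $r$ comparisons. The error is at most $7\varepsilon/(1-\gamma)$, and the probability of aborting is at most $r4^{-r}<1/3$.

After $t$ rounds, whether a given $w$ belongs to $U$ depends on the model at no more than $t$ states. To sample from $U$, assign the ranks $1,\dots,|\Lambda|$ to $\Lambda$ uniformly at random. Minimize $\phi\in[0,|\Lambda|]$ subject to $\phi\ge\operatorname{rank}(w)$ for every $w\in U$. This is a local program of dimension one and reach $O(r)$. Its answer is zero if $U$ is empty, and otherwise identifies a uniform element. The same applies to $U'$, so $O(r^2)$ programs suffice.

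In the factored case, variable elimination computes $x(w,w')$ in polynomial time. Evaluating $\mathcal THw$ at one state requires solving a matrix game of polynomial size. Membership in $U$ and $U'$ is therefore decidable in polynomial time. An NP oracle tests emptiness. It also permits uniform sampling from such sets in randomized polynomial time, with exponentially small failure probability (Bellare, Goldreich, & Petrank, 2000). □

## References

Bellare, M., Goldreich, O., & Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, *163*(2).

Cai, J.-Y. (2007). $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences*, *73*(1).

Calafiore, G., & Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, *102*(1).

Canetti, R. (1996). More on BPP and the polynomial-time hierarchy. *Information Processing Letters*, *57*(5).

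Daskalakis, C., Goldberg, P. W., & Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, *39*(1).

de Farias, D. P., & Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, *51*(6).

Du, S. S., Kakade, S. M., Wang, R., & Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? In *Proc. ICLR*.

Guestrin, C., Koller, D., Parr, R., & Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research*, *19*. arXiv:1106.1822.

Kane, D., Liu, S., Lovett, S., & Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. In *Proc. COLT*.

Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C., & Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

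Krentel, M. W. (1988). The complexity of optimization problems. *Journal of Computer and System Sciences*, *36*(3).

Lagoudakis, M. G., & Parr, R. (2002). Value function approximation in zero-sum Markov games. In *Proc. UAI*. arXiv:1301.0580.

Patrascu, R., Poupart, P., Schuurmans, D., Boutilier, C., & Guestrin, C. (2002). Greedy linear value-approximation for factored Markov decision processes. In *Proc. AAAI*.

Paturi, R., Pudlák, P., & Zane, F. (1999). Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*.

Pérolat, J., Scherrer, B., Piot, B., & Pietquin, O. (2015). Approximate dynamic programming for two-player zero-sum Markov games. In *Proc. ICML*.

Russell, A., & Sundaram, R. (1998). Symmetric alternation captures BPP. *Computational Complexity*, *7*(2).

Schweitzer, P., & Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, *110*.

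Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, *39*(10).

Weisz, G., Amortila, P., & Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *Proc. ALT*.

Weisz, G., Szepesvári, C., & György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *Proc. ALT*. arXiv:2110.02195.

Winnicki, A., & Srikant, R. (2023). A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv:2303.09716.
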